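\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^{n}}
\newcommand{\Rnp}{\mathbb{R}_{+}^{n}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\LL}{\operatorname{LL}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{\bf A short proof of the Jeong--Gowda theorem\\ on permutation invariant cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lyapunov rank of a proper cone counts the independent bilinear identities satisfied by its complementary pairs. Jeong and Gowda proved that a permutation invariant proper polyhedral cone in $\Rn$ is either irreducible, of Lyapunov rank $1$, or isomorphic to $\Rnp$, of Lyapunov rank $n$. We derive this from one observation. With $\one$ denoting the vector of ones, the map $L\mapsto L^T\one$ identifies the Lyapunov-like transformations with a permutation invariant subspace of $\Rn$ containing $\one$, and the only such subspaces are $\R\one$ and $\Rn$. The same observation gives their description of all reducible pointed permutation invariant convex cones, closed or not.
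\end{abstract}

\section{Introduction}

The optimality conditions of a linear program over a proper cone $K\subseteq\Rn$ involve a pair of vectors with
\begin{equation}\label{comp}
x\in K,\qquad s\in K^*,\qquad \ip{x}{s}=0,
\end{equation}
where $K^*=\{s:\ip{x}{s}\ge 0\text{ for all }x\in K\}$. On the nonnegative orthant, the last equation splits into the $n$ equations $x_is_i=0$, and this makes Newton's method applicable. One would like to know which other cones supply as many equations. Permutation invariant cones are natural candidates, since they give rise to cones in Euclidean Jordan algebras in the same way that the orthant gives rise to the symmetric cones.

To count the equations, call a real $n\times n$ matrix $L$ {\it Lyapunov-like} on $K$ if $\ip{Lx}{s}=0$ whenever \eqref{comp} holds. These matrices form a vector space $\LL(K)$, whose dimension $\beta(K)$ is the {\it Lyapunov rank} of $K$. This number was first studied, as the bilinearity rank, by Rudolf, Noyan, Papp, and Alizadeh \cite{rudolf}. The results that concern us are the following.

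\begin{itemize}
\item[(1)] (Gowda and Tao \cite{gowda-tao}.) On a proper polyhedral cone $K$, a matrix is Lyapunov-like exactly when all extreme vectors of $K$ are among its eigenvectors. For such a cone $1\le\beta(K)\le n$, and $\beta(K)=1$ if $K$ is irreducible.
\item[(2)] (Jeong and Gowda \cite[Theorem 3.1]{jeong-gowda}.) A reducible pointed permutation invariant convex cone in $\Rn$ is isomorphic to $\Rnp$, and is generated by the rearrangements of a vector $(a,b,\ldots,b)^T$.
\item[(3)] (Jeong and Gowda \cite[Theorem 4.1]{jeong-gowda}.) A permutation invariant proper polyhedral cone in $\Rn$ has Lyapunov rank $1$ or $n$, according as it is irreducible or reducible.
\end{itemize}

In \cite{jeong-gowda}, Item (3) is deduced from (1) and (2), and the work lies in (2). Its proof starts from the unique decomposition of a cone into irreducible summands \cite{hauser-guler}, shows that the symmetric group permutes the summands transitively, and then shows that there are $n$ of them. This last step uses the list of normal subgroups of the symmetric group when $n\ge5$, and a case analysis when $n\le 4$. We know of no other proof in the literature. The later irreducibility theorem for spectral cones \cite{gowda-jeong} also rests on the unique decomposition.

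In this paper, we obtain (2) and (3), independently of each other, from one proposition of linear algebra. The argument is the same for every $n$, and uses neither the decomposition theorem nor normal subgroups. The proof of (2) quotes no result on cones. The proof of (3) quotes only the Minkowski--Weyl theorem.

Some of the ingredients are known. Lemma \ref{basic}(b) is essentially the lemma of \cite{spectral} used in \cite{jeong-gowda}, and Lemma \ref{eigen} is the criterion in (1); we include their short proofs. Counting rearrangements to find the form of the generators is also done in \cite{jeong-gowda}. The common refinement of direct sum decompositions is a standard device; compare \cite{glueck,hauser-guler}. The map $L\mapsto L^T\one$ is a dual form of the classical embedding of the center of an order unit space by evaluation at the unit \cite{alfsen}. What we add is that this map respects permutations, and that this fact settles the problem.

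\section{Preliminaries}

We write $e_1,\ldots,e_n$ for the standard basis of $\Rn$, $\one=e_1+\cdots+e_n$, $\tr(x)=\ip{\one}{x}$, $I$ for the identity matrix, and $E=\one\one^T$. The group of $n\times n$ permutation matrices is $\Sigma_n$. A set $S\subseteq \Rn$ is {\it permutation invariant} if $\sigma(S)=S$ for every $\sigma\in\Sigma_n$, and $\cone(S)$ is the set of finite nonnegative combinations of its elements.

All convex cones contain $0$. A convex cone $Q$ is {\it pointed} if $Q\cap(-Q)=\{0\}$; in that case a sum of vectors of $Q$ vanishes only if each term does. It is {\it proper} if it is also closed and has nonempty interior. Two cones are {\it isomorphic} if an invertible linear map carries one onto the other. A nonzero $x\in Q$ is an {\it extreme vector} if, whenever $x$ is a sum of two vectors of $Q$, both are nonnegative multiples of $x$. A cone is {\it polyhedral} if it is finitely generated. By the Minkowski--Weyl theorem, a pointed polyhedral cone is generated by its extreme vectors and is the solution set of finitely many inequalities $\ip{x}{s_j}\ge0$.

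A convex cone $Q$ is {\it reducible} if $Q=K_1+K_2$ for nonempty sets $K_1,K_2\ne\{0\}$ with $\spn(K_1)\cap\spn(K_2)=\{0\}$. We then write $Q=K_1\oplus K_2$. A nonzero cone with no such decomposition is {\it irreducible}. If $Q=K_1\oplus K_2$, both components of $0$ are $0$, so $K_i\subseteq Q$. Uniqueness of components then gives $K_i=Q\cap\spn(K_i)$, so that $K_i$ is a convex cone.

\begin{lemma}\label{basic}
Let $Q$ be a nonzero pointed convex cone in $\Rn$.
\begin{itemize}
\item[(a)] If $Q=K_1\oplus K_2$, $x,y\in Q$, and $x+y\in K_i$, then $x,y\in K_i$.
\item[(b)] If $Q$ is permutation invariant then, after replacing $Q$ by $-Q$ if necessary, $\one\in Q$ and $\tr(x)>0$ for all nonzero $x\in Q$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The components of $x$ and $y$ in the other summand lie in $Q$ and add up to $0$, so both vanish.

(b) For $0\ne x\in Q$, the vector $\sum_{\sigma\in\Sigma_n}\sigma x=(n-1)!\,\tr(x)\one$ lies in $Q$ and is nonzero by pointedness. It remains to note that $Q$ cannot contain both $\one$ and $-\one$.
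\end{proof}

\begin{lemma}\label{subspace}
A permutation invariant subspace $W$ of $\Rn$ that contains $\one$ is either $\R\one$ or $\Rn$.
\end{lemma}

\begin{proof}
Suppose some $w\in W$ has $w_i\ne w_j$. Exchanging these two entries and subtracting the result from $w$ shows that $e_i-e_j\in W$. By invariance, $W$ contains every $e_k-e_l$. Together with $\one$, these vectors span $\Rn$.
\end{proof}

\section{Reducible pointed cones with permutation symmetry}

For a set $S$ of nonzero vectors in $\Rn$, let $\D(S)$ be the vector space of all real $n\times n$ matrices that have every element of $S$ as an eigenvector. It contains $I$. Both theorems will come from the following result.

\begin{proposition}\label{key}
Let $S$ be a permutation invariant set that spans $\Rn$, with $\tr(x)=1$ for all $x\in S$. Suppose $\D(S)\ne\R I$. Then $\dim\D(S)=n\ge2$, and $S$ is the set of columns of an invertible matrix $A=(a-b)I+bE$, where $a\ne b$ and $a+(n-1)b=1$.
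\end{proposition}

\begin{proof}
The linear map $L\mapsto L^T\one$ is injective on $\D(S)$. Indeed, if $L^T\one=0$ and $Lx=\mu x$ with $x\in S$, then
\[
\mu=\ip{\one}{Lx}=\ip{L^T\one}{x}=0,
\]
so $L$ vanishes on the spanning set $S$. The image of the map contains $\one=I^T\one$. It is permutation invariant, because for $L\in\D(S)$ and $\sigma\in\Sigma_n$ we have
\[
\sigma L\sigma^T\in\D(S)\quad\text{and}\quad(\sigma L\sigma^T)^T\one=\sigma(L^T\one).
\]
Since $\dim\D(S)>1$, Lemma \ref{subspace} gives $\dim\D(S)=n\ge 2$.

Choose a basis $u_1,\ldots,u_n$ of $\Rn$ from $S$. Every member of $\D(S)$ is diagonal in this basis. Having dimension $n$, $\D(S)$ contains all such diagonal maps, and in particular the map $u_i\mapsto i\,u_i$. The only eigenvectors of this map with trace one are the $u_i$. Hence $S=\{u_1,\ldots,u_n\}$.

Finally, take a nonconstant $u\in S$, and let $a$ be a least frequent entry of $u$, occurring $m\le n/2$ times. Then $u$ has $\binom{n}{m}r$ distinct rearrangements, where $r$ counts the distinct rearrangements of the other $n-m$ entries. They all lie in $S$, so $\binom{n}{m}r\le n$. As $\binom{n}{m}>n$ for $2\le m\le n/2$, we get $m=r=1$. Thus the other entries share one value $b\ne a$, and $S$ consists of the $n$ rearrangements of $(a,b,\ldots,b)^T$. These are the columns of $A$, and $a+(n-1)b=\tr(u)=1$.
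\end{proof}

In the next theorem, the cone need not be closed or have interior points.

\begin{theorem}[Jeong and Gowda]\label{structure}
Every reducible pointed permutation invariant convex cone $Q$ in $\Rn$ has the form $A(\Rnp)$ for an invertible matrix $A=(a-b)I+bE$ with $a\ne b$ and $a\ne(1-n)b$. In particular, $Q$ is isomorphic to $\Rnp$.
\end{theorem}

\begin{proof}
The statement is unaffected by a change of sign, so we normalize $Q$ as in Lemma \ref{basic}(b). Let $Q=K_1\oplus K_2$. Then $Q=\sigma(K_1)\oplus\sigma(K_2)$ for each $\sigma\in\Sigma_n$. Consider the permutation invariant set
\[
S=\{x\in Q:\ \tr(x)=1,\ \ x\in\sigma(K_1)\cup\sigma(K_2)\ \text{ for all }\sigma\in\Sigma_n\}.
\]

We claim that $Q=\cone(S)$. Given $x\in Q$, split it into its two components in the first of these $n!$ decompositions, split each resulting term in the second, and so on. By Lemma \ref{basic}(a), once a term lies in some $\sigma(K_i)$, so do all the terms later obtained from it. After $n!$ rounds, every nonzero term, divided by its positive trace, lies in $S$. This proves the claim.

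The subspace $\spn(S)=\spn(Q)=\spn(K_1)\oplus\spn(K_2)$ is permutation invariant, contains $\one$, and has dimension at least two. By Lemma \ref{subspace}, it is $\Rn$. The projection onto $\spn(K_1)$ along $\spn(K_2)$ is not a multiple of $I$, and it belongs to $\D(S)$ because $S\subseteq K_1\cup K_2$. Proposition \ref{key} now gives $Q=\cone(S)=A(\Rnp)$ with $A$ as stated.
\end{proof}

\noindent{\bf Remark.} Conversely, let $n\ge2$, $a\ne b$, and $a\ne(1-n)b$. The matrix $A=(a-b)I+bE$ commutes with $\Sigma_n$, and its eigenvalues $a-b$ and $a+(n-1)b$ are nonzero. So $A(\Rnp)$ is a reducible permutation invariant proper polyhedral cone.

\section{The Lyapunov rank in the polyhedral case}

\begin{lemma}[Gowda and Tao]\label{eigen}
If a proper polyhedral cone $Q$ in $\Rn$ is generated by a set $S$ of its extreme vectors, then $\LL(Q)=\D(S)$.
\end{lemma}

\begin{proof}
Write $Q=\{x:\ip{x}{s_j}\ge0,\ j=1,\ldots,k\}$, so that $s_j\in Q^*$. Let $L\in\LL(Q)$ and $x\in S$. Since $\ip{Lx}{s_j}=0$ whenever $\ip{x}{s_j}=0$, both vectors $x\pm\varepsilon Lx$ lie in $Q$ for small $\varepsilon>0$. Their average is the extreme vector $x$, so $Lx\in\R x$.

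Conversely, let $L\in\D(S)$, and let $x\in Q$ and $s\in Q^*$ be orthogonal. Write $x=\sum\alpha_ix_i$ with $\alpha_i>0$ and $x_i\in S$. Then every $\ip{x_i}{s}$ is zero. As $Lx_i\in\R x_i$, it follows that $\ip{Lx}{s}=0$.
\end{proof}

\begin{theorem}[Jeong and Gowda]\label{rank}
For a permutation invariant proper polyhedral cone $Q$ in $\Rn$, exactly one of the following holds:
\begin{itemize}
\item[(a)] $Q$ is irreducible and $\beta(Q)=1$;
\item[(b)] $Q$ is reducible, $Q$ is isomorphic to $\Rnp$, and $\beta(Q)=n$.
\end{itemize}
\end{theorem}

\begin{proof}
Normalize $Q$ as in Lemma \ref{basic}(b), and let $S$ be the set of its extreme vectors of trace one. This set is permutation invariant and generates $Q$, so it spans $\Rn$. By Lemma \ref{eigen}, $\beta(Q)=\dim\D(S)$.

If $\D(S)\ne\R I$, Proposition \ref{key} shows that $\beta(Q)=n\ge2$ and that $Q$ is generated by a basis. This gives (b).

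If $\D(S)=\R I$, then $\beta(Q)=1$. Were $Q=K_1\oplus K_2$, each extreme vector would lie in $K_1$ or $K_2$, and the projection onto $\spn(K_1)$ along $\spn(K_2)$ would belong to $\D(S)\setminus\R I$. So $Q$ is irreducible, and (a) holds.
\end{proof}

In case (b), Proposition \ref{key} shows that $Q$ has $n$ extreme rays, forming a single orbit under $\Sigma_n$. This recovers the two corollaries in \cite{jeong-gowda}.

\begin{corollary}
A permutation invariant proper polyhedral cone in $\Rn$ is irreducible, of Lyapunov rank $1$, if it has more than $n$ extreme rays or more than one orbit of extreme rays.
\end{corollary}

\section{The associated spectral cones}

We close with the application to Jordan algebras given in \cite[Section 5]{jeong-gowda}. The argument here is theirs, and is included for completeness.

Let $V$ be a Euclidean Jordan algebra of rank $n$ with unit $e$. By the spectral theorem \cite[Theorem III.1.2]{faraut-koranyi}, each $x\in V$ can be written as $\sum q_if_i$, where $\{f_1,\ldots,f_n\}$ is a Jordan frame (so $\sum f_i=e$) and $q\in\Rn$ is unique up to order. Let $\lambda(x)$ be the decreasing rearrangement of $q$. The trace $\tr(x)=\sum q_i$ is linear in $x$, and the symmetric cone of $V$ is $V_+=\lambda^{-1}(\Rnp)$.

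\begin{proposition}[Jeong and Gowda]
Let $Q=A(\Rnp)$ be as in Theorem \ref{structure}. Then $T(x)=(a-b)x+b\tr(x)e$ is an invertible linear map of $V$, and $T(V_+)=\lambda^{-1}(Q)$.
\end{proposition}

\begin{proof}
For every Jordan frame and every $q\in\Rn$,
\[
T\Big(\sum q_if_i\Big)=\sum(Aq)_if_i .
\]
As $A$ is invertible, $T$ is onto, hence invertible. Now let $q$ range over $\Rnp$ and the frame over all Jordan frames. The left side then ranges over $T(V_+)$. Since $Q$ is permutation invariant, the right side ranges over $\lambda^{-1}(Q)$.
\end{proof}

\end{document}
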